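\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Random Starts, Complete Mixability, and\\
  the Convergence of the Rearrangement Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rearrangement algorithm tries to equalize the row sums of an
$m\times d$ matrix by permuting the entries of each column at random and
then repeatedly sorting each column against the sum of the others. It is
the standard method for bounding the Value-at-Risk of a sum of $d$ risks
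with given marginals, but it has been open whether it gets close to the
optimum. We show that it does in high dimension. If the columns
discretize bounded distributions whose densities are bounded below on
some interval, and are identical or taken in random order, then one sweep
reduces the expected variance of the row sums to
$O(m^{-2}+e^{-cd})$. For $d\geq C\log m$ all row sums are then within
$O(\log m/m)$ of their average with high probability. For a broad class
of unbounded marginals the absolute error in the worst Value-at-Risk,
apart from discretization, tends to zero as $d$ grows. The condition
$d\geq C\log m$ is best possible up to the constant. In fixed dimension
convergence fails: we give three jointly mixable densities for which all
but an exponentially small fraction of the starting matrices lead to a
constant error.
\end{abstract}

\end{frontmatter}

\section{Introduction}

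An \emph{arrangement} of a matrix $A\in\R^{m\times d}$ is any matrix
obtained from it by permuting the entries within each column. Following
Haus~\cite{haus} we write
\[
  \gamma(A)=\min_B\,\max_i\sum_{j=1}^dB_{ij},\qquad
  \beta(A)=\max_B\,\min_i\sum_{j=1}^dB_{ij},
\]
where $B$ runs over all arrangements. If $\mu$ denotes the average row
sum, then $\beta(A)\leq\mu\leq\gamma(A)$, and $A$ is \emph{completely
mixable} if equality holds. The corresponding notion for distributions is
due to Wang and Wang~\cite{ww}; distributions are called \emph{jointly
mixable} if they have a coupling with constant sum.

The matrices of interest come from risk aggregation. By the
\emph{discretization} of a distribution function $F$ we mean the column
with entries $F^{-1}(r/m)$, $r=0,\dots,m-1$, where
$F^{-1}(q)=\sup\{x:F(x)\leq q\}$.

\begin{example}[\cite{pr,epr}]\label{ex:var}
Suppose that the marginals of $d$ losses are known and their dependence is
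not. The worst Value-at-Risk is the largest possible upper
$\alpha$-quantile of the total loss. Let $F_j$ be the distribution of the
$j$-th loss above its $\alpha$-quantile, let $\mu_j$ be the mean of $F_j$,
and let $A$ consist of the discretizations of $F_1,\dots,F_d$. The minimal
row sum of any arrangement of $A$ is a lower bound for the worst
Value-at-Risk, and $\sum_j\mu_j$ is an upper bound.
\end{example}

In practice the arrangement is computed with the rearrangement algorithm
of Puccetti and R\"uschendorf~\cite{pr} and Embrechts, Puccetti and
R\"uschendorf~\cite{epr}, which is called the swapping algorithm
in~\cite{haus}. It starts from a random arrangement and cycles through the
columns, sorting each against the sum of the others. In experiments it is
very accurate. In theory, the row sums of its output are easily seen to
differ by at most the largest range of a column, and Haus showed that an
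error of this order does occur from a bad deterministic start. He also
proved that deciding complete mixability is NP-complete, and concluded that
random restarts cannot be expected to give an efficient exact method. Neither
result says how accurate the algorithm is from a random start. The lack of a
convergence proof is pointed out in~\cite{epr,haus,hofert,blanchet}.

Related work concerns other algorithms or the optimum itself. There are
constant factor approximations of $\gamma(A)$~\cite{hsu,cy}, an
approximation scheme for fixed $d$~\cite{haus}, and heuristics that
rearrange blocks of columns~\cite{bm}. It is also known that a density
which is bounded below on its supporting interval is completely mixable in
high dimension~\cite{pww}, and that under mild conditions the ratio of the
worst Value-at-Risk to $\sum_j\mu_j$ tends to one~\cite{pww,ewa}. These
results show that good couplings exist, but not that the algorithm finds
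them.

We prove that it finds them when $d$ is large. Our main result,
Theorem~\ref{thm:main}, bounds the deviations of the row sums after a
single sweep through the columns. It applies whenever the marginals have a
density bounded below on some interval, and the columns are identical or
are visited in random order. For bounded marginals the expected variance of
the row sums is $O(m^{-2}+e^{-cd})$, and if $d\geq C\log m$ then one sweep
determines both $\beta(A)$ and $\gamma(A)$ up to $O(\log m/m)$
(Corollary~\ref{cor:bounded}). For the unbounded tails of
Example~\ref{ex:var}, with positive densities and finite third moments, the
\emph{absolute} error in $\beta(A)$ tends to zero as $m$ and $d$ grow,
although $\beta(A)$ itself is of order $d$ (Corollary~\ref{cor:var}). To our
knowledge these are the first convergence guarantees for the algorithm with
more than two columns.

We also show that the dimension has to be large. There are bounded,
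completely mixable matrices for which the error is $O(\log m/m)$ when
$m\leq e^{cd}$, but is at least $3$, after any number of sweeps, when
$m\geq25^d$ (Theorem~\ref{thm:threshold}). So the threshold is at
$d=\Theta(\log m)$, and refining the discretization can make the result
worse. For $d=3$ we give jointly mixable densities for which even an
approximate solution needs exponentially many restarts
(Theorem~\ref{thm:three}); this uses no complexity assumption. Both
examples have gaps in their supports. We do not settle whether the error
tends to zero for fixed $d$ when the marginals are jointly mixable and
their supports are intervals. Our constants are not optimized.

\section{The rearrangement algorithm}

When a column is under consideration, the \emph{remainder} of a row is the
sum of its entries in the other columns.

\begin{definition}
Vectors $x,y\in\R^m$ are \emph{oppositely ordered} if
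$(x_i-x_k)(y_i-y_k)\leq0$ for all $i,k$. A \emph{step} on a column permutes
it so that it is oppositely ordered to the remainders, and leaves it
unchanged if this is already the case. A \emph{sweep} consists of steps on
the columns $1,\dots,d$ in this order. A \emph{random start} applies
independent uniform permutations to the entries of the $d$ columns. The
algorithm performs sweeps from a random start until nothing changes.
\end{definition}

Ties in a step on column $j$ may be broken by any rule that uses only the
row sums, the columns $1,\dots,j$ and independent random bits. In particular
any sorting routine will do.

We say that a set $J$ of columns is \emph{shuffled} if, as part of the
random start, these columns are also permuted among their positions,
uniformly and independently of everything else. If the columns in $J$ are
equal as multisets, shuffling does not change the distribution of the
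starting matrix and can be omitted.

The \emph{deviation} $s_i$ of row $i$ is its sum minus $\mu$, so that
$\sum_is_i=0$. For $v\in\R$ and $u\geq0$ put
\[
  L_v(s)=\sum_{i=1}^m(s_i-v)_+,\qquad
  R_u(s)=\frac1m\sum_{i=1}^m(|s_i|-u)_+^2 .
\]
Thus $V(s):=R_0(s)$ is the variance of the row sums. The following
classical fact underlies the algorithm, cf.~\cite{pr}.

\begin{observation}\label{obs:convex}
For every convex function $\psi$, a step on a column minimizes
$\sum_i\psi(s_i)$ over all permutations of that column. In particular
$L_v(s)$, $R_u(s)$, $\max_is_i$ and $-\min_is_i$ never increase.
\end{observation}

Indeed, exchanging two entries that violate the opposite order moves two
row sums towards each other. This does not increase $\sum_i\psi(s_i)$ and it
decreases $V$. Hence such exchanges lead from any permutation to an
oppositely ordered one, and all oppositely ordered permutations give the same
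multiset of row sums. The decrease of $V$ also shows that the algorithm
terminates.

Our hypothesis on the columns is that they allow exchanges of all sizes down
to some resolution $g$. The unit of length is at our disposal.

\begin{definition}
Let $K\geq1$ and $0<g\leq1$. A column is \emph{$(K,g)$-regular} if for
every $\delta\in[g,1]$ it contains at least $m/K$ disjoint pairs of entries
whose differences lie in $[\delta/K,\delta]$. For $\kappa\geq1$, a column is
\emph{$\kappa$-dense} on an interval if every open subinterval of length
$\kappa/m$ contains an entry.
\end{definition}

If $F$ has a density that is at least $2/\kappa$ on some interval, then its
discretization is $\kappa$-dense there. This is enough for regularity,
whatever $F$ does elsewhere.

\begin{lemma}\label{lem:dense}
If $m\geq4\kappa$, a column that is $\kappa$-dense on an interval of length
$1$ is $(8\kappa,4\kappa/m)$-regular.
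\end{lemma}

\begin{proof}
Let $r=\kappa/m$, and choose one entry in each of $N=\lfloor1/r\rfloor$
adjacent open cells of length $r$. For $\delta\in[4r,1]$ let
$\ell=\lfloor\delta/(2r)\rfloor$, so that $2\leq\ell\leq N/2$. Within
consecutive blocks of $2\ell$ cells, pair the cells at distance $\ell$. This
gives $\ell\lfloor N/(2\ell)\rfloor\geq N/4\geq m/(8\kappa)$ pairs. Their
differences are at most $(\ell+1)r\leq\delta$ and at least
$(\ell-1)r\geq(\ell+1)r/3>\delta/6$.
\end{proof}

\section{The first sweep}

Let $Z$ be the deviation of the first row of the starting matrix. It is a
sum of $d$ independent centered random variables, one for each column.

\begin{theorem}\label{thm:main}
For every $K\geq1$ there are $c\in(0,1]$ and $C\geq1$ such that the following
holds. Let $J$ be a set of $n$ columns of $A\in\R^{m\times d}$ that are
$(K,g)$-regular, and run the algorithm with $J$ shuffled. Once the first
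sweep has passed the columns of $J$, and at all later times,
\begin{equation}\label{eq:main}
  \E R_u(s)\leq C\Bigl(g^2e^{-cu/g}+e^{-cn}+\E(|Z|-cn)_+^2\Bigr)
  \qquad\text{for all }u\geq0 .
\end{equation}
\end{theorem}

Each of the three terms reflects a real obstruction. If all entries are
multiples of $g$, the least possible variance may be of order $g^2$. If $A$
is nonnegative, every arrangement has variance at least
$\frac1m\sum_{i,j}(A_{ij}-\mu)_+^2$, so a tail term is needed.
Theorem~\ref{thm:threshold} will show that the middle term cannot decay
faster than exponentially, even for bounded completely mixable matrices.

The difficulty in the proof is that a column is not independent of the row
sums when its turn comes: it is one of their summands, and it has influenced
every earlier step. We therefore first show that the columns of $J$, taken
together, can improve \emph{every} vector of deviations. Only the shuffle
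is then used to pass to the column that actually comes next. The first part
is a union bound in the manner of Pinsker~\cite{pinsker}. The idea of turning
expansion into the decay of a convex potential comes from the analysis of
load balancing along matchings~\cite{gm,ghosh}. Here the amounts that can be
moved are prescribed by the column, and all scales have to be treated in the
same step.

Fix a scale $\delta\in[g,1]$, and choose in advance $k=\lceil m/K\rceil$
disjoint pairs of entries with differences in $[\delta/K,\delta]$ in each
column $j\in J$. In the starting matrix, each pair defines an \emph{arc} from
the row holding the larger entry to the row holding the smaller one. For a
set $I$ of rows let $e_j(I)$ be the number of arcs of column $j$ that leave
$I$, and let $\|I\|=\min\{|I|,m-|I|\}$. Then $e_j(I)\leq\|I\|$.

\begin{lemma}\label{lem:expansion}
There is $h=h(K)\in(0,\frac12]$ such that for $n\geq2/h$, with probability
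at least $1-11e^{-hn}$,
\[
  \sum_{j\in J}e_j(I)\geq2hn\|I\|
  \qquad\text{for all $I$ with }\|I\|\geq e^{-hn}m .
\]
\end{lemma}

\begin{proof}
We first find $h$ such that
\begin{equation}\label{eq:laplace}
  \E\,e^{-e_j(I)}\leq e^{-4ha}\qquad\text{whenever }a=\|I\|\geq1 .
\end{equation}
By reversing the arcs if necessary we may assume $|I|=a\leq m/2$. The
entries of column $j$ in the rows of $I$ form a uniformly random subset of
size $a$.

Suppose instead that each entry is included independently with probability
$q=a/m$. The number of leaving arcs is then binomial with mean
$kq(1-q)\geq a/(2K)$, so the expectation in~\eqref{eq:laplace} becomes at most
$e^{-a/(4K)}$. The size of the subset has mode $a$, and by Chebyshev's
inequality it is within $2\sqrt a$ of $a$ with probability at least $3/4$. So
it equals $a$ with probability at least $1/(7\sqrt a)$. Conditioning on this
event gives $\E\,e^{-e_j(I)}\leq7\sqrt a\,e^{-a/(4K)}$, which is at most
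$e^{-a/(8K)}$ for all $a$ beyond some $a_0=a_0(K)\geq1$.

For $a\leq a_0$ we use
$\E\,e_j(I)=k\frac{a(m-a)}{m(m-1)}\geq\frac a{2K}$ and $e_j(I)\leq a$. These
give $\Pr[e_j(I)\geq1]\geq1/(2K)$, hence $\E\,e^{-e_j(I)}\leq1-1/(4K)$. Thus
\eqref{eq:laplace} holds with $h=1/(32Ka_0)$.

The columns are permuted independently, so by Markov's inequality a given
$I$ violates the assertion with probability at most $e^{-2hna}$. For
$a\geq e^{-hn}m$ there are at most $2(em/a)^a\leq2e^{(1+hn)a}$ sets with
$\|I\|=a$. Finally $\sum_{a\geq1}2e^{(1-hn)a}\leq11e^{-hn}$.
\end{proof}

For the rest of this section we may assume $n\geq2/h$. For smaller $n$,
\eqref{eq:main} follows from
$\E R_u(s)\leq\E Z^2\leq2(cn)^2+2\E(|Z|-cn)_+^2$. We may also assume
$g\geq e^{-n}$, since otherwise we can replace $g$ by $e^{-n}$ and absorb the
first term of~\eqref{eq:main} into the second. Put
\[
  \eta=e^{-hn},\qquad T=\lfloor hn\rfloor .
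\]
Let $\mathcal E$ be the event that the conclusion of
Lemma~\ref{lem:expansion} holds at all scales $g,2g,4g,\ldots$ in $[g,1]$.
There are at most $2n$ of them, so $\Pr[\mathcal E^c]\leq22n\eta$.

For $0\leq t\leq T$ let $s^t$ be the vector of deviations just before the
$(t+1)$-st step on a column of $J$. Let $\mathcal F_t$ be generated by the
starting matrix before the shuffle, the bits used for breaking ties, and the
identities of the first $t$ columns of $J$ in the shuffled order. The initial
row sums do not depend on the shuffle, and a step uses only the row sums and
the columns visited so far. Hence $s^t$ is $\mathcal F_t$-measurable.
Moreover $\mathcal E\in\mathcal F_0$, and given $\mathcal F_t$ the next
column is uniformly distributed among the $n-t$ unused ones.

For a vector $s$ of deviations write
\[
  a(v)=\|\{i:s_i>v\}\|,\qquad N(v,\delta)=|\{i:|s_i-v|<\delta\}| .
\]

\begin{lemma}\label{lem:step}
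Let $t<T$, and form $a$ and $N$ with $s=s^t$. On $\mathcal E$ we have, for all
$v\in\R$ and $\delta\in[g,1]$,
\[
  \E\bigl[L_v(s^t)-L_v(s^{t+1})\bigm|\mathcal F_t\bigr]
  \geq\frac{\delta}{2K}\Bigl(h\,\bigl(a(v)-\eta m\bigr)_+-N(v,\delta)\Bigr).
\]
\end{lemma}

\begin{proof}
Use the arcs at the scale $2^rg\in(\delta/2,\delta]$, whose differences lie
in $[\delta/(2K),\delta]$. Let $I=\{i:s_i>v\}$ and let $j$ be the next column,
which is still in its initial order. Its arcs are disjoint, so at least
$e_j(I)-N(v,\delta)$ of them lead from a row with deviation at least
$v+\delta$ to a row with deviation at most $v-\delta$. Exchange the two
entries of each such arc. No row crosses the level $v$, so $L_v$ drops by at
least $\delta/(2K)$ per arc. By Observation~\ref{obs:convex} the actual step
does at least as well, and steps on columns outside $J$ do not increase $L_v$.

It remains to average $e_j(I)$ over the unused columns. If $a(v)\geq\eta m$,
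the sum over these columns is at least $(2hn-t)a(v)\geq hn\,a(v)$, so the
average is at least $h\,a(v)$.
\end{proof}

The exchanges in this proof depend on $v$, but the step they are compared
with does not. We may therefore use a different scale at each level and
integrate. Fix $u\geq0$ and put
\[
  \eps=\frac h{144},\qquad\theta=\frac{\eps h}{36K},\qquad
  \delta(v)=\min\bigl\{1,\max\{g,\eps(|v|-u)\}\bigr\}.
\]
For $\tau\geq0$ define the weight
\[
  w_\tau(v)=
  \begin{cases}
    e^{-\tau-\eps(u-|v|)/g}&\text{if }|v|\leq u,\\
    \min\{1,e^{-\tau+\eps(|v|-u)}\}&\text{if }|v|\geq u .
  \end{cases}
\]
Let $\psi_\tau$ be the even convex function with $\psi_\tau''=w_\tau$ and
$\psi_\tau(0)=0$, and let $\Psi_\tau(s)=\frac1m\sum_i\psi_\tau(s_i)$. For
large $\tau$ this potential is sensitive only to very large deviations,
whereas $2\Psi_0\geq R_u$. Each step allows us to lower $\tau$ by $\theta$.

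\begin{lemma}\label{lem:potential}
For $t<T$ and $\tau\geq0$ we have on $\mathcal E$
\[
  \E\bigl[\Psi_\tau(s^{t+1})\bigm|\mathcal F_t\bigr]
  \leq\Psi_{\tau+\theta}(s^t)+4g^2e^{-\tau-\eps u/g}+2\sqrt{\eta V(s^t)} .
\]
\end{lemma}

\begin{proof}
Write $s=s^t$ and
\[
  \varphi(v)=\delta(v)w_\tau(v),\qquad
  \chi(x)=\int_0^{|x|}\varphi(v)\,dv,\qquad X=\sum_i\chi(s_i).
\]
The function $\varphi$ is even, at most $1$ and nondecreasing in $|v|$, so
$\chi$ is convex. Since $s$ and $s^{t+1}$ both sum to zero, Taylor's formula
gives
\[
  m\bigl(\Psi_\tau(s)-\Psi_\tau(s^{t+1})\bigr)
  =\int_\R w_\tau(v)\bigl(L_v(s)-L_v(s^{t+1})\bigr)\,dv .
\]
By Lemma~\ref{lem:step}, the conditional expectation of this is at least
\begin{equation}\label{eq:three}
  \frac1{2K}\int_\R\varphi(v)
  \Bigl(h\,a(v)-h\min\{a(v),\eta m\}-N(v,\delta(v))\Bigr)\,dv .
\end{equation}
We estimate the three parts of the integral in turn.

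\emph{First part.} Let $\nu$ be a median of $s$. Then
\[
  \Lambda:=\int_\R\varphi(v)a(v)\,dv
  =\sum_i\Bigl|\int_\nu^{s_i}\varphi(v)\,dv\Bigr|\geq X-m\chi(\nu).
\]
We claim that $m\chi(\nu)\leq2\Lambda$, so that $\Lambda\geq X/3$. By
symmetry we may assume $\nu>0$. The number $b$ of negative deviations is
then at most $m/2$, and their absolute values add up to at least $m\nu/2$. By
convexity of $\chi$,
\[
  \Lambda\geq\sum_{s_i<0}\chi(s_i)\geq b\,\chi\Bigl(\frac{m\nu}{2b}\Bigr)
  \geq\frac m2\chi(\nu).
\]

\emph{Second part.} By Chebyshev's inequality $a(v)\leq mV(s)/v^2$. Hence
\[
  \int_\R\varphi(v)\min\{a(v),\eta m\}\,dv\leq4m\sqrt{\eta V(s)} .
\]

\emph{Third part.} Almost everywhere $|\delta'|\leq\eps$ and
$|(\log w_\tau)'|\leq\eps/\delta$, so $|(\log\varphi)'|\leq2\eps/\delta$.
Consider a row with deviation $x$. If $|v-x|<\delta(v)$ then
$|v-x|\leq2\delta(x)$. On this range $\delta\geq\delta(x)/2$, and therefore
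$\varphi\leq e^{8\eps}\varphi(x)\leq2\varphi(x)$. So the row contributes at
most $8\delta(x)\varphi(x)$ to the integral of $\varphi N$. From
$|(\delta\varphi)'|\leq3\eps\varphi$ we get
$\delta(x)\varphi(x)\leq\delta(0)\varphi(0)+3\eps\chi(x)$. Summing over the
rows,
\[
  \int_\R\varphi(v)N(v,\delta(v))\,dv
  \leq8mg^2e^{-\tau-\eps u/g}+24\eps X .
\]

Since $24\eps=h/6$, the expression~\eqref{eq:three} is at least
\[
  \frac{hX}{12K}-4mg^2e^{-\tau-\eps u/g}-2m\sqrt{\eta V(s)} .
\]
It remains to show that $\psi_\tau-\psi_{\tau+\theta}\leq\frac h{12K}\chi$.
The difference $w_\tau-w_{\tau+\theta}$ is at most $\theta w_\tau$, and it
vanishes for $|v|\geq v_0:=u+(\tau+\theta)/\eps$. Let $y\geq0$. The integral
of $w_\tau$ over $[0,\min\{y,u\}]$ is at most $(g/\eps)w_\tau(y)$. If $y>u$,
its integral over $[u,\min\{y,v_0\}]$ is at most
$\min\{y-u,(1+\theta)/\eps\}\,w_\tau(y)\leq(2/\eps)\varphi(y)$. Hence
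\[
  \psi_\tau'(y)-\psi_{\tau+\theta}'(y)\leq\frac{3\theta}\eps\varphi(y)
  =\frac h{12K}\varphi(y),
\]
and one more integration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:potential} with $\tau=\theta(T-1-t)$ for
$t=0,\dots,T-1$. By Observation~\ref{obs:convex} we have
$\E V(s^t)\leq\E Z^2$ and $\E\Psi_{\theta T}(s^0)\leq\E\psi_{\theta T}(Z)$.
Therefore
\[
  \tfrac12\E\bigl[1_{\mathcal E}R_u(s^T)\bigr]
  \leq\E\bigl[1_{\mathcal E}\Psi_0(s^T)\bigr]
  \leq\E\psi_{\theta T}(Z)+\frac8\theta\,g^2e^{-\eps u/g}
  +2n\sqrt{\eta\,\E Z^2}.
\]
Let $\rho=\theta T/(2\eps)$, which lies between $h^2n/(144K)$ and $n$, and let
$\Delta=\E(|Z|-\rho)_+^2$. Since $w_{\theta T}\leq e^{-\theta T/2}$ on
$[-\rho,\rho]$ and $w_{\theta T}\leq1$ everywhere,
\[
  2\,\E\psi_{\theta T}(Z)\leq e^{-\theta T/2}\,\E Z^2+\Delta .
\]
The inequality $x^2\leq2n^2+2(|x|-\rho)_+^2$ gives $\E Z^2\leq2n^2+2\Delta$.
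Applied to the starting matrix, whose variance bounds $R_u(s^T)$, it also gives
\[
  \E\bigl[1_{\mathcal E^c}R_u(s^T)\bigr]\leq2n^2\Pr[\mathcal E^c]+2\Delta
  \leq44n^3\eta+2\Delta .
\]
Both $\eta$ and $e^{-\theta T/2}$ are exponentially small in $n$. Adding up, we
obtain~\eqref{eq:main} for $s^T$. By Observation~\ref{obs:convex} it holds at
all later times.
\end{proof}

\section{Matrices of quantiles}

We now pass from $R_u$ to the extreme row sums. Because
$\beta(A)\leq\mu\leq\gamma(A)$, the minimal row sum misses $\beta(A)$ by at most
$-\min_is_i$, and the maximal row sum misses $\gamma(A)$ by at most $\max_is_i$.

\begin{corollary}\label{cor:bounded}
For every $K\geq2$ there is $C'$ such that the following holds for $m\geq K$.
Suppose that every column of $A$ has range at most $K$, and that a shuffled set
of at least $d/K$ columns is $(K,K/m)$-regular. If $d\geq C'\log m$, then with
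probability at least $1-1/m$ one sweep achieves
\[
  \max_i|s_i|\leq C'\,\frac{\log m}m .
\]
\end{corollary}

\begin{proof}
We have $|Z|\leq Kd$ and $n\geq d/K$. By Hoeffding's
inequality~\cite{hoeffding}, the last two terms in~\eqref{eq:main} are
$O(e^{-c'd})$ for some $c'=c'(K)>0$. Take $g=K/m$ and $u=(g/c)\log(2Cm^2)$. If
some $|s_i|$ exceeds $u+g$, then $R_u(s)\geq g^2/m$. By Markov's inequality this
has probability at most $1/(2m)+O(m^3e^{-c'd})$.
\end{proof}

\begin{example}
Let every column consist of the integers $1,\dots,m$, as in~\cite{haus}. If $d$
is odd, the arrangement with $(d+1)/2$ increasing and $(d-1)/2$ decreasing
columns is left unchanged by every step, and its row sums differ by up to $m-1$.
After division by $m$ the columns are $2$-dense on $[0,1]$, so
Corollary~\ref{cor:bounded} applies without any shuffle. For $d\geq C'\log m$,
one sweep from a random start reduces the difference to $O(\log m)$ with high
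probability.
\end{example}

If the marginals have no gaps below their means and the algorithm is run to the
end, no relation between $m$ and $d$ is needed for $\beta(A)$.

\begin{corollary}\label{cor:var}
Let $\kappa\geq1$, and let $W\geq0$ be a random variable with $\E W^3<\infty$.
Suppose that each $F_j$ has a finite left endpoint $b_j$, mean $\mu_j$, and a
density that is at least $2/\kappa$ on $[b_j,\mu_j+1]$, and that
$1-F_j(b_j+x)\leq\Pr[W>x]$ for all $x\geq0$. Let $A$ consist of the
discretizations of $F_1,\dots,F_d$ with $m\geq4\kappa$ rows, and shuffle all
columns. Then the minimal row sum $\hat\beta$ at termination satisfies
\[
  \E\bigl[\beta(A)-\hat\beta\bigr]\leq\E\bigl[\mu-\hat\beta\bigr]
  \leq C'\,\frac{\log m}m+\omega(d),
\]
where $C'$ and $\omega$ depend only on $\kappa$ and the law of $W$, and
$\omega(d)\to0$ as $d\to\infty$. If $W$ has an exponential moment, then
$\omega(d)$ is exponentially small in $d$.
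\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dense}, Theorem~\ref{thm:main} applies with $K=8\kappa$,
$g=4\kappa/m$ and $n=d$. With $u=(g/c)\log m$ it gives
\begin{equation}\label{eq:Ru}
  \E R_u(s)=O\bigl(m^{-3}+e^{-cd}+\E(|Z|-cd)_+^2\bigr).
\end{equation}

Let $Y=\mu-\hat\beta$ and suppose that $Y\geq4u$. A row with deviation $-Y$ has,
in some column $j$, an entry $x$ below the column average, which is at most
$\mu_j$. Let $y=\min\{Y/2,1\}\geq\kappa/m$. At least $ym/(2\kappa)$ entries of
column $j$ lie in $(x,x+y)$. At termination the remainders of their rows are not
larger than that of the row holding $x$, so their deviations are at most $-Y/2$.
Hence $R_u(s)\geq yY^2/(32\kappa)$. In all cases, therefore,
\[
  Y\leq4u+\bigl(64\kappa R_u(s)\bigr)^{1/3}+\bigl(32\kappa R_u(s)\bigr)^{1/2}.
\]
By Jensen's inequality it remains to bound the last term in~\eqref{eq:Ru}
uniformly in $m$.

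We have $Z=\sum_j(\xi_j-\E\xi_j)$ with independent $\xi_j\geq0$ that are
stochastically dominated by $W$. If $W$ has an exponential moment, Chernoff's
bound shows that the term is exponentially small. In general put $M=d^{1/3}$ and
write $Z=Z'+Z''$, where $Z'$ and $Z''$ are the centered sums of the variables
$\xi_j1_{\{\xi_j\leq M\}}$ and $\xi_j1_{\{\xi_j>M\}}$. Then
\[
  \E(|Z|-cd)_+^2\leq2(dM)^2\Pr[|Z'|>cd/2]+\frac4{cd}\,\E|Z''|^3 .
\]
The first summand tends to zero by Hoeffding's inequality. Rosenthal's
inequality~\cite{rosenthal} states that
$\E|\sum\zeta_j|^3=O\bigl(\sum\E|\zeta_j|^3+(\sum\E\zeta_j^2)^{3/2}\bigr)$ for
independent centered $\zeta_j$. With $\lambda=\E[W^31_{\{W>M\}}]\to0$ it gives
$\E|Z''|^3=O\bigl(d\lambda+(d\lambda/M)^{3/2}\bigr)=o(d)$.
\end{proof}

In Example~\ref{ex:var}, the output of the algorithm thus misses the worst
Value-at-Risk, in expectation, by at most
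\[
  \Bigl(\sum_j\mu_j-\mu\Bigr)+C'\,\frac{\log m}m+\omega(d).
\]
The first term is the discretization error, which is known in advance and tends
to zero as $m\to\infty$. The hypotheses hold for the upper tails of normal,
gamma, Weibull and lognormal distributions, and of Pareto distributions with
index greater than $3$. Heavier tails are not covered.

\section{Matrices with gaps}

We now show that the condition $d\geq C'\log m$ in Corollary~\ref{cor:bounded}
cannot be weakened, apart from the constant. When $m$ is exponentially large in
$d$, the random start contains rows that can never be repaired.

Let $m\geq96$ be a multiple of $24$ and let $k=m/6$. Let $P$ be the column
consisting of $4k$ zeros, $k$ ones and the progression $(2r-1)/(2k)$,
$r=1,\dots,k$. Let $Q$ be the column with $m/24$ entries equal to $6$ and all
other entries zero. For $n\equiv12\pmod{24}$ with $n\geq36$, let $A$ consist of
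$n$ copies of $P$ followed by $n-12$ copies of $Q$. Both columns have average
$1/4$, so
\[
  d=2n-12,\qquad\mu=n/2-3 .
\]

The matrix $A$ is completely mixable. Indeed, $24$ copies of $Q$ can be arranged
to have row sums $6$. For $12$ copies of $P$, split the rows into six groups of
size $k$, in cyclic order. For each group take two copies, put their progressions
on that group in opposite directions, and put their ones on the next group. All
row sums are then $3$.

The column $P$ is $12$-dense on $[0,1]$, so Corollary~\ref{cor:bounded} applies
with $K=96$ and no shuffle. The error after one sweep is therefore
$O(\log m/m)$ with high probability, as long as $m\leq e^{d/C'}$.

\begin{theorem}\label{thm:threshold}
There is $c'>0$ such that for this matrix and $m\geq25^d$, with probability
$1-O(e^{-c'd})$, the maximal row sum never drops below $\gamma(A)+3$ and the
variance of the row sums never drops below $24^{-d}$.
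\end{theorem}

\begin{proof}
Call a row \emph{special} if in the starting matrix it has a one in every copy of
$P$, a six in the first $n/12$ copies of $Q$, and zeros elsewhere. Its sixes add
up to $n/2=\mu+3$. A given row is special with probability at least $24^{-d}$,
and for two different rows these events are negatively correlated. By Chebyshev's
inequality there are at least $24^{-d}m/2$ special rows, except with probability
at most $4(24/25)^d$.

Apply Theorem~\ref{thm:main} with $J$ the first $n/2$ columns and $u=0$, and bound
the tail term by Hoeffding's inequality. Except with probability $O(e^{-c'd})$,
\begin{equation}\label{eq:half}
  V(s)\leq\tfrac12\qquad\text{after step $n/2$ and at all later times.}
\end{equation}
We assume that both events occur, and proceed in three stages.

\emph{(i) As long as a special row keeps its sixes, it receives zero in every step
on any other column.} Suppose it has remainder $y$ and receives a positive entry.
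At least $2m/3$ rows receive zero, and all of them then have row sum at least $y$.
In the first $n/2$ steps we have $y\geq n$, which is impossible because $A$ is
nonnegative and $\mu<2n/3$. In later steps we have $y\geq\mu+3$, which
contradicts~\eqref{eq:half}.

\emph{(ii) After step $n$, all deviations exceed $-3$.} Suppose a row has
deviation at most $-3$ after step $t$, where $n/2<t\leq n$. If it did not receive
a one in that step, then the $m/6$ rows that did have deviation at most $-2$,
contradicting~\eqref{eq:half}. So it received the largest entry of $P$, and its
deviation was at most $-3$ before the step as well. Going back from $t=n$ we find
$n/2$ ones in the row. Its sum then exceeds $\mu$, a contradiction. By
Observation~\ref{obs:convex} the deviations exceed $-3$ at all later times too.

\emph{(iii) A special row never loses a six.} Consider the first step in which it
does. This step comes after step $n$, and by~(i) the remainder of the row is
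$\mu-3$. Some row that held a zero in this column receives a six. The remainder of
that row is at most $\mu-3$, and it equals the sum of that row before the step.
This contradicts~(ii).

So from step $n$ on every special row has deviation $3$. Since $\gamma(A)=\mu$, and
since the maximal row sum and the variance never increase, both assertions follow.
\end{proof}

The same kind of trap exists with three columns and absolutely continuous
marginals, and there it is avoided only with exponentially small probability.

Let $p=10^{-4}$. Call a random variable \emph{low} if it is uniform on $[0,3]$ and
\emph{high} if it is uniform on $[5,6]$. Let $F_2=F_3$ be the law of a variable that
is high with probability $p$ and low otherwise. For $r=0,1,2$ let $H_r$ be the
distribution function of the sum of two independent variables, of which $r$ are
high and the others low. Couple $X_2\sim F_2$ and $X_3\sim F_3$ so that they are
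never both high, and are independent given their types. Their sum has the
distribution function
\[
  G=(1-2p)H_0+2pH_1 ,
\]
which is supported on $[0,9]$. Let $F_1$ be the law of $9-X_2-X_3$. Then
$F_1,F_2,F_3$ have bounded densities and are jointly mixable with sum $9$.

\begin{theorem}\label{thm:three}
For $m$ a multiple of $10^4$, let $A_m$ consist of the discretizations of
$F_1,F_2,F_3$ in this order. Then $\beta(A_m)\to9$ and $\gamma(A_m)\to9$. There is
$c'>0$ such that for large $m$, with probability at least $1-e^{-c'm}$, the maximal
row sum in the algorithm never drops below $10$.
\end{theorem}

\begin{proof}
Sample $m$ rows from the coupling above, with exactly $pm$ high values in each of
the columns $2$ and $3$. By the Glivenko--Cantelli theorem, each sampled value
differs from the entry of the same rank in $A_m$ by $o(1)$, uniformly and with
probability tending to one. So $A_m$ has an arrangement with all row sums $9+o(1)$.

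The density of $H_0+H_1$ is at least $\min\{x,1,9-x\}/9$ on $[0,9]$. Hence
\begin{equation}\label{eq:mass}
  G(x+0.1)-G(x)\geq p/900\geq10p^2\qquad\text{for }0\leq x\leq8.9 .
\end{equation}
If $X_2$ and $X_3$ are instead independent, their sum has the distribution function
$G+p^2(H_0-2H_1+H_2)$. This is within $p^2$ of $G$, because $H_0\geq H_1\geq H_2$.

Let $y_1\leq\dots\leq y_m$ be the remainders in the first step, and let $H$ be their
empirical distribution function. In the starting matrix, the number of rows whose
last two entries lie in a given rectangle is hypergeometric. Apply Hoeffding's
inequality for sampling without replacement~\cite{hoeffding} to the cells of a fine
fixed grid. It shows that, with probability at least $1-e^{-c'm}$, we have
$\sup|H-G|\leq2p^2$ and some row has both of its last two entries in $[5,5.1]$. We
assume this, and call that row special.

The first step produces the row sums $9-t_r+y_r$, where $t_r\in[0,9]$ is defined by
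$G(t_r)=r/m$. If $y_r<t_r-0.1$, then~\eqref{eq:mass} gives
$H(y_r)-G(y_r)\geq10p^2$, which is impossible. If $y_r>t_r+0.1$ and $t_r\leq8.9$,
then likewise $G-H\geq10p^2$ at the point $t_r+0.1$. So all row sums are at least
$8.9$, and a row sum can exceed $9.1$ only if $t_r>8.9$ and $y_r>9$. There are at
most $2p^2m$ such rows, and their sums are at most $12.1$. The total excess of the
row sums over $9.1$ is thus at most $6p^2m$. By Observation~\ref{obs:convex}, from
the first step on,
\begin{equation}\label{eq:trap}
  \text{all row sums are at least $8.9$, and fewer than $7p^2m$ of them reach $10$.}
\end{equation}

We claim that after every step the special row lies in $[0,0.1]\times[5,5.1]^2$, so
that its sum is at least $10$. In a step on column $1$ its remainder is at least
$10$. By~\eqref{eq:mass}, at least $10p^2m$ rows receive an entry in $[0,0.1]$. If
the special row received a larger entry, all of these would have sum at least $10$,
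contradicting~\eqref{eq:trap}.

In a step on column $2$ or $3$ its remainder lies in $[5,5.2]$. If it received an
entry above $5.1$, then the at least $pm/10$ rows receiving an entry in $[5,5.1]$
would have sum at least $10$. If it received an entry in $[0,3]$, then some row that
held an entry in $[0,3]$ would receive one in $[5,6]$. That row would have remainder
at most $5.2$, hence sum at most $8.2$ before the step. Both cases
contradict~\eqref{eq:trap}, and the claim follows by induction.
\end{proof}

Thus the expected number of independent restarts needed to approximate
$\gamma(A_m)$ within $1/2$ is exponential in $m$. Appending zero columns extends
Theorem~\ref{thm:three} to every $d\geq3$ and Theorem~\ref{thm:threshold} to all large
$d$. Passing from $A$ to $-A$ gives the same statements for $\beta$.

\end{document}
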